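\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PFA}{P_{\mathrm{FA}}}
\newcommand{\PMD}{P_{\mathrm{MD}}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\title{Error Exponents of Polynomial Detectors: In Gaussian Noise, Correlation and Weighted Energy Are Optimal up to Degree $o(\sqrt n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study Neyman--Pearson detection of a known, amplitude-limited signal in white noise $N_t$ with a bounded density. Under the alternative, a second white noise $Z_t$ of arbitrary distribution is added, and we assume that no single sample separates the hypotheses perfectly. Marciano and Merhav optimized the error exponents over linear combinations of correlation and energy. We find the exact trade-off over all detectors that threshold a polynomial of fixed degree in the $n$ samples, except possibly at one value of the false-alarm exponent. Our main result concerns growing degrees. If the density of $N_t$ is at least $\exp\{-c(1+|y|^p)\}$, then degree $o(d_n^*)$ gives no better exponents than degree $\lfloor p\rfloor$, where $d_n^*$ equals $n^{1/p}$, $n/\ln n$ or $n$ according as $p>1$, $p=1$ or $p<1$. Degrees of larger order than $d_n^*$ attain the exponents of the likelihood-ratio test, provided that, for $p\ge1$, both noises obey matching upper tail bounds. In particular, for Gaussian $N_t$, a correlation plus a weighted energy is optimal among polynomial detectors of degree $o(\sqrt n)$, and for Laplacian $N_t$, a plain correlator is optimal among those of degree $o(n/\ln n)$. When the signal is optimized too, two amplitudes suffice for these classes, whereas ternary signals can be suboptimal.
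\end{abstract}
\noindent{\bf Index terms:} hypothesis testing, signal detection, polynomial detectors, error exponent, heavy tails, moment matching.

\section{Introduction}
When the noise is not Gaussian, the likelihood-ratio test (LRT) may be too costly for a small receiver. One then looks for the best detector in a simple class. Correlators use a statistic of degree one in the samples, and an energy term raises the degree to two. It is natural to ask how much is gained by continuing to general quadratic forms and to polynomials of higher degree, also known as Volterra detectors.

We consider the hypotheses
\begin{align}
\mathcal H_0:\qquad Y_t&=N_t, & t&=1,\dots,n,\\
\mathcal H_1:\qquad Y_t&=s_t+Z_t+N_t, & t&=1,\dots,n,
\end{align}
where $\{s_t\}$ is a known signal, and the channel noise $\{N_t\}$ and the signal-induced noise $\{Z_t\}$ are mutually independent i.i.d.\ processes. The criterion is the largest missed-detection (MD) exponent for a prescribed false-alarm (FA) exponent. Following a study of optical receivers \cite{M21}, Merhav \cite{M22} found the best correlator for Gaussian $N_t$. Marciano and Merhav \cite[Theorem 2]{MM} allowed non-Gaussian $N_t$ and found the best statistic of the form $\sum_t(w_tY_t+\gamma Y_t^2)$. They assume symmetric noises whose squares have exponential moments. This excludes Laplacian noise, and they name heavier tails as the first problem to be addressed next.

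Wider polynomial classes have been studied from other angles. Picinbono and Duvaut \cite{PD88,PD90} optimized linear-quadratic and Volterra detectors under the deflection criterion. For sums of single-sample functions from a linear family, the connection between exponents, convex programming and divergences under moment constraints is developed in \cite{AMMZ,UHMSV}; see also \cite{JN}. Lower bounds for thresholded multivariate polynomials appear in \cite[Theorem 4.3]{KWB}, which uses hypercontractivity, and in \cite{DKLP}, which uses matching moments. These two works concern high-dimensional testing and do not determine a trade-off between exponents.

This paper establishes the following results, under the standing assumptions of Section \ref{sec:form} (a bounded noise density, a bounded signal and overlapping single-sample distributions).
\begin{enumerate}
\item For every fixed $m$, we find the optimal MD exponent over all polynomials of degree $m$, at every FA exponent but at most one. It is attained by a sum of single-sample polynomials. For $m=2$ the statistic is $\sum_t(w_tY_t+\gamma_tY_t^2)$. This extends \cite[Theorem 2]{MM} to all quadratic detectors, removes its symmetry and tail conditions, and can give a strictly larger exponent (Example 1).
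\item The main result is that the exponents stop improving with the degree over a long range. If the density of $N_t$ is at least $\exp\{-c(1+|y|^p)\}$, then no polynomial of degree $o(d_n^*)$ does better than degree $\lfloor p\rfloor$, where
\begin{equation}\label{eq:dstar}
d_n^*\triangleq\begin{cases}n^{1/p},&p>1,\\ n/\ln n,&p=1,\\ n,&0<p<1.\end{cases}
\end{equation}
For $p<2$ this answers the question of \cite{MM} about heavier tails, on the exponential scale: an energy term does not help, however it is scaled with $n$.
\item The order $d_n^*$ is sharp. Under matching upper tail bounds on both noises, needed only for $p\ge1$, any degree of larger order attains the exponents of the LRT.
\item In the classes of items 1 and 2, two amplitudes suffice when the signal is optimized under power and peak limits. Example 2 shows that ternary signals, asserted in \cite[Section 3.2]{MM} to be optimal for correlators, need not be.
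\end{enumerate}

The converse tilts the two hypotheses until their first $\lfloor p\rfloor$ moments agree. It then adds rare large samples that make many more moments agree, at an almost negligible cost in divergence. Several of the tools are classical. Lemma \ref{lem:dual} is a duality of the kind used in \cite{AMMZ,UHMSV}. Lemma \ref{lem:anti} is the standard argument from hypercontractivity \cite[Chapters 9--10]{OD}, also used in \cite{KWB}. Lemma \ref{lem:weight} is a finite-degree form of the argument behind Krein's condition in the moment problem \cite{Koosis}, and the change of behavior at $p=1$ is familiar from weighted polynomial approximation \cite{Lub}. In Section \ref{sec:high} we clear the denominators of rational approximants, an idea from \cite{BRS}.

Section \ref{sec:form} sets up the problem. Section \ref{sec:low} treats low degrees, first for a given signal and then for an optimized one. Section \ref{sec:high} treats high degrees, and Section \ref{sec:conc} concludes. The five lemmas are proved in the Appendix.

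\section{Problem Formulation and Preliminaries}\label{sec:form}
Let $N$ and $Z$ be generic noise samples and let $V\triangleq N+Z$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $N$ has a bounded probability density function (PDF) $f$. The distribution of $Z$ is arbitrary. We denote the PDF of $s+V$ by $g_s$.
\item[(A2)] $|s_t|\le A$ for all $t$, and $\int\min\{f,g_s\}>0$ for every $|s|\le A$.
\end{itemize}
Note that $g_s\le\sup f$ and that $s\mapsto g_s$ is continuous in $L^1$. When the signal is given, we assume that its empirical distribution converges weakly to that of a random variable $S$. Some results also need the following lower bound, for a given $p>0$ and some $c$:
\begin{equation}\tag{$\mathrm T_p$}\label{eq:T}
f(y)\ge\exp\{-c(1+|y|^p)\}\qquad\text{for all }y\in\R.
\end{equation}
Since $g_s(y)=\E f(y-s-Z)$, the same bound then holds for $g_s$, with a larger $c$, uniformly in $|s|\le A$. Thus \eqref{eq:T} implies the overlap condition in (A2). Gaussian noise satisfies it with $p=2$, Laplacian noise with $p=1$, and Student noise with every $p>0$.

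A \emph{detector of degree $d$} rejects $\mathcal H_0$ if and only if $F(Y_1,\dots,Y_n)\ge0$, where $F$ is a real polynomial of total degree at most $d$. Its coefficients may depend on $n$ and on the signal in any way. For a prescribed $E_0>0$, define
\begin{equation}
\PMD^*(n,d)\triangleq\inf\{\PMD:\ \text{the detector has degree $d$ and }\PFA\le e^{-nE_0}\}.
\end{equation}

Let $\Pi_m$ be the space of real polynomials in one variable of degree at most $m$, let $I_M\triangleq[-M,M]$, and let $D(\cdot\|\cdot)$ denote the Kullback--Leibler divergence. For a measurable $\phi:\R\to\R$ and $\rho>0$, put
\begin{align}
J(\phi;s,\rho)&\triangleq-\ln\E e^{-\phi(s+V)}-\rho\ln\E e^{\phi(N)/\rho}\ \in[-\infty,\infty),\\
\psi_m(s,\rho)&\triangleq\sup_{\phi\in\Pi_m}J(\phi;s,\rho),\\
\mathcal E_m(E_0)&\triangleq\sup_{\rho>0}\{\E\psi_m(S,\rho)-\rho E_0\}.\label{eq:Em}
\end{align}
The function $J$ is jointly concave in $(\phi,\rho)$ and vanishes at $\phi=0$. By Lemma \ref{lem:dual}, the supremum defining $\psi_m$ is attained and is continuous in $s$. The function $\mathcal E_m$ is convex and non-increasing, with values in $[0,\infty]$. It is therefore continuous, except possibly at the left end of the interval on which it is finite.

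H\"older's inequality gives, for every $\phi$,
\begin{equation}\label{eq:holder}
J(\phi;s,\rho)\le\psi_\infty(s,\rho)\triangleq-(1+\rho)\ln\int f^{\rho/(1+\rho)}g_s^{1/(1+\rho)}.
\end{equation}
Define $\mathcal E_\infty$ by \eqref{eq:Em} with $m=\infty$. This is the classical expression for the exponent of the LRT \cite{Hoef,Blahut}.

Suppose for the rest of this section that \eqref{eq:T} holds. Equality in \eqref{eq:holder} then holds if and only if $\phi=\frac{\rho}{1+\rho}\ln(g_s/f)+\text{const}$ almost everywhere. If $q$ is $f$ conditioned on $I_M$, Jensen's inequality gives
\begin{equation}\label{eq:finite}
\psi_\infty(s,\rho)\le D(q\|g_s)+\rho D(q\|f)\le C_M-\rho\ln\Pr\{|N|\le M\}
\end{equation}
for a constant $C_M$. Taking $M$ large shows that $\mathcal E_m$, $0\le m\le\infty$, is finite and hence continuous at every $E_0>0$. It also shows that $\E\psi_\infty(S,\rho)-\rho E_0\to-\infty$ as $\rho\to\infty$. As $\rho\to0$, this expression tends to $0$ by dominated convergence. So, if $\Psi$ is concave and $0\le\Psi\le\E\psi_\infty(S,\cdot)$, then $\sup_\rho\{\Psi(\rho)-\rho E_0\}$ is attained whenever it is positive. For such a $\Psi$ and any $\Psi'$ with $\Psi'>\Psi$ everywhere, it follows that
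\begin{equation}\label{eq:strict}
\sup_\rho\{\Psi(\rho)-\rho E_0\}<\sup_\rho\{\Psi'(\rho)-\rho E_0\}\quad\text{if the right side is positive.}
\end{equation}

\section{Polynomial Detectors of Low Degree}\label{sec:low}
\subsection{Optimal Detector for a Given Signal}
For a given $\rho$, let $\phi_t\in\Pi_m$ maximize $J(\cdot\,;s_t,\rho)$, and consider the detector that rejects $\mathcal H_0$ when
\begin{equation}\label{eq:det}
\sum_{t=1}^n\phi_t(Y_t)\ge\Theta\triangleq n\rho E_0+\rho\sum_{t=1}^n\ln\E e^{\phi_t(N)/\rho}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume {\rm (A1)} and {\rm (A2)}, and let the empirical distribution of the signal converge to that of $S$.
\begin{itemize}
\item[(a)] For every integer $m\ge0$ and every continuity point $E_0>0$ of $\mathcal E_m$,
\[
\lim_{n\to\infty}-\frac1n\ln\PMD^*(n,m)=\mathcal E_m(E_0).
\]
\item[(b)] Assume also \eqref{eq:T}, and let $m=\lfloor p\rfloor$. If $d_n\ge m$ and $d_n=o(d_n^*)$, then for every $E_0>0$,
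\[
\lim_{n\to\infty}-\frac1n\ln\PMD^*(n,d_n)=\mathcal E_m(E_0).
\]
\end{itemize}
In both cases the limit is attained by \eqref{eq:det}, with a suitable $\rho$ that may depend on $n$.
\end{theorem}

\begin{proof}
For the detector \eqref{eq:det}, the Chernoff bound gives
\begin{align}
\PFA&\le e^{-\Theta/\rho}\prod_t\E e^{\phi_t(N)/\rho}=e^{-nE_0},\label{eq:ch0}\\
\PMD&\le e^{\Theta}\prod_t\E e^{-\phi_t(s_t+V)}=\exp\Big\{n\rho E_0-\sum_tJ(\phi_t;s_t,\rho)\Big\}.\label{eq:ch1}
\end{align}
Since $\psi_m$ is continuous in $s$, we have $\frac1n\sum_t\psi_m(s_t,\rho)\to\E\psi_m(S,\rho)$. Optimizing $\rho$ shows that $\mathcal E_m(E_0)$ is achievable.

For the converse we may assume $\mathcal E_m(E_0)<\infty$. In case (a) put $d_n=m$, and in case (b) assume without loss of generality that $d_n\ge1$. Fix $E\in(0,E_0)$ with $\mathcal E_m(E)<\infty$, and $\eps\in(0,1)$ with $E+2\eps<E_0$. Let $\rho_1\triangleq1+\mathcal E_m(E)/\eps$.

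\emph{Step 1: matching $m$ moments.} Lemma \ref{lem:dual} provides continuous functions $\psi_m^M$ that decrease to $\psi_m$ as $M\to\infty$. The compact sets
\[
\{\rho\in[\eps,\rho_1]:\ \E\psi_m^M(S,\rho)-\rho E\ge\mathcal E_m(E)+\eps/2\}
\]
decrease with $M$ and have an empty intersection. Fix an $M$ for which the set is empty. Let $(q_{0,t},q_{1,t})$ be the pair of PDFs that Lemma \ref{lem:dual} assigns to $(s_t,\rho)$, and put
\[
a_n(\rho)\triangleq\frac1n\sum_tD(q_{0,t}\|f),\qquad b_n(\rho)\triangleq\frac1n\sum_tD(q_{1,t}\|g_{s_t}).
\]
The function $\psi_m^M$ is uniformly continuous on $[-A,A]\times[\eps,\rho_1]$. Hence, for all large $n$ and all $\rho\in[\eps,\rho_1]$,
\begin{equation}\label{eq:lagr}
b_n(\rho)+\rho a_n(\rho)=\frac1n\sum_t\psi_m^M(s_t,\rho)\le\mathcal E_m(E)+\rho E+\eps.
\end{equation}
As $b_n\ge0$, this gives $a_n(\rho_1)\le E+\eps$. If $a_n(\eps)\le E+\eps$, choose $\rho=\eps$. Otherwise, use the continuity of $a_n$ to choose $\rho$ with $a_n(\rho)=E+\eps$. Either way, by \eqref{eq:lagr}, the chosen $\rho$ satisfies
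\begin{equation}\label{eq:ab}
a_n\le E+\eps,\qquad b_n\le\mathcal E_m(E)+(1+E)\eps.
\end{equation}

\emph{Step 2: matching $d_n$ moments.} Apply Lemma \ref{lem:ext} with $d=d_n$ to each pair $(q_{0,t},q_{1,t})$. It yields PDFs $u_{0,t},u_{1,t}$ with equal moments up to order $d_n$, which are $B$-regular in the sense of the Appendix, with $B$ independent of $n$ and $t$. Let $Q_i$ be the product measure with marginals $u_{i,t}$. By H\"older's inequality and \eqref{eq:renyi}, every event $\mathcal A$ satisfies
\[
Q_0(\mathcal A)^{1+\delta}\le\Pr\{\mathcal A|\mathcal H_0\}^{\delta}\prod_t\int u_{0,t}\Big(\frac{u_{0,t}}f\Big)^\delta\le\Pr\{\mathcal A|\mathcal H_0\}^\delta e^{n\delta(a_n+\eps)},
\]
and similarly under $\mathcal H_1$. That is,
\begin{equation}\label{eq:change}
\Pr\{\mathcal A|\mathcal H_0\}\ge Q_0(\mathcal A)^{1+1/\delta}e^{-n(a_n+\eps)},\qquad
\Pr\{\mathcal A|\mathcal H_1\}\ge Q_1(\mathcal A)^{1+1/\delta}e^{-n(b_n+\eps)}.
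\end{equation}
In case (a), $\delta$ is a constant. In case (b), $d_n/\delta$ is a constant multiple of $d_n^{\,p}$, $d_n\ln(ed_n)$ or $d_n$, according as $p>1$, $p=1$ or $p<1$. In all cases,
\begin{equation}\label{eq:small}
d_n(1+1/\delta)=o(n).
\end{equation}

\emph{Step 3: one of the two errors is likely enough.} Let $F$ define a detector of degree $d_n$ with $\PFA\le e^{-nE_0}$. Every monomial of $F$ has the same mean under $Q_0$ and $Q_1$, and therefore so does $F$. Lemma \ref{lem:anti} gives
\[
Q_0\{F\ge0\}\ge\tfrac14(3B)^{-4d_n}\quad\text{or}\quad Q_1\{F<0\}\ge\tfrac14(3B)^{-4d_n},
\]
according as this common mean is non-negative or negative. In the first case, \eqref{eq:ab}--\eqref{eq:small} give $\PFA\ge e^{-n(E+2\eps)-o(n)}$, which is impossible for large $n$. So the second case holds, and
\[
\PMD\ge\exp\{-n[\mathcal E_m(E)+(2+E)\eps]-o(n)\}
\]
uniformly in $F$. Let $\eps\to0$ and then $E\uparrow E_0$.
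\end{proof}

We add two remarks.
\begin{enumerate}
\item Let the noises be symmetric, and write $\tilde C_X(x,y)=\ln\E e^{xX+yX^2}$ as in \cite{MM}. For $\phi(y)=wy+\gamma y^2$,
\[
J=ws+\gamma s^2-\tilde C_V(w+2\gamma s,-\gamma)-\rho\,\tilde C_N(w/\rho,\gamma/\rho).
\]
Eliminate the threshold from the two Chernoff exponents of \cite[Section 4]{MM}, absorb their parameter $\lambda$ into the weights, and put $\rho=\lambda/\alpha$. Their optimal exponent is then $\mathcal E_2(E_0)$ with the added restriction that one $\gamma\ge0$ serves all values of $s$. Without this restriction, the detector is optimal among all quadratic forms.
\item Part (b) holds for every distribution of $Z$. For Gaussian $N$, the statistic $\sum_t(w_tY_t+\gamma_tY_t^2)$ is optimal among polynomials of degree $o(\sqrt n)$. For Laplacian $N$, as in Examples 1 and 2 of \cite{MM}, the correlator is optimal among polynomials of degree $o(n/\ln n)$. Since $\mathcal E_0\equiv0$, in Student noise no polynomial of degree $o(n)$ makes both errors exponentially small.
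\end{enumerate}

\noindent\textbf{Example 1.} We show that a common $\gamma$ can be strictly suboptimal. Let $N$ be standard Gaussian, let $Z=\pm z$ with equal probabilities, $z>0$, and let $S$ take each of the values $0,a,-a$ with positive probability, $a>0$. Then $J$ is finite exactly on the open set $-\frac12<\gamma<\frac\rho2$, where it is strictly concave in $(w,\gamma)$. At its maximizer, the PDFs proportional to $fe^{\phi/\rho}$ and $g_se^{-\phi}$ have the same mean and variance. With $\xi\triangleq z(w+2\gamma s)/(1+2\gamma)$, these two conditions become
\[
\frac{w}{\rho-2\gamma}=\frac{s-w-z\tanh\xi}{1+2\gamma},\qquad
\frac{2\gamma(1+\rho)(1+2\gamma)}{\rho-2\gamma}=\frac{z^2}{\cosh^2\xi}.
\]
The second equation shows that $\gamma$ is positive and strictly decreasing in $|\xi|$. For $s=0$, symmetry gives $w=0$ and hence $\xi=0$. For $s\ne0$ we cannot have $\xi=0$, because the first equation would read $-2\gamma s/(\rho-2\gamma)=s$. So, for every $\rho$, the best $\gamma$ at $s=\pm a$ differs from the best $\gamma$ at $s=0$, and a common $\gamma$ gives strictly less than $\E\psi_2(S,\rho)$. The restricted value is concave in $\rho$. By \eqref{eq:strict}, $\mathcal E_2(E_0)$ strictly exceeds the exponent of \cite[Theorem 2]{MM} whenever $\mathcal E_2(E_0)>0$.

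\subsection{Joint Optimization of the Signal and the Detector}
Now let the signal be free, subject to $|s_t|\le A$ and $\frac1n\sum_ts_t^2\le P$. No convergence of its empirical distribution is assumed. Define
\begin{equation}\label{eq:joint}
\mathcal E_m^*(E_0)\triangleq\sup\big\{\alpha\psi_m(s',\rho)+(1-\alpha)\psi_m(s'',\rho)-\rho E_0\big\},
\end{equation}
where the supremum is over $\rho>0$, $\alpha\in[0,1]$ and $s',s''\in[-A,A]$ with $\alpha s'^2+(1-\alpha)s''^2\le P$. The reduction to two values below is the usual time-sharing argument; compare \cite{GGA} and the two to four levels found in \cite{M22}.

\begin{corollary}
Assume {\rm (A1)} and {\rm (A2)}, and let $E_0>0$ be a continuity point of $\mathcal E_m^*$. The best MD exponent over all such signals and all detectors of degree $m$ is $\mathcal E_m^*(E_0)$. Under \eqref{eq:T} with $m=\lfloor p\rfloor$, the same holds for every $E_0>0$ and all degrees $m\le d_n=o(d_n^*)$.
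\end{corollary}

\begin{proof}
For the direct part, use a signal with the values $s'$ and $s''$, round the time fractions in favor of the smaller amplitude, and apply \eqref{eq:ch0}--\eqref{eq:ch1}.

For the converse, every subsequence of admissible signals has a further subsequence whose empirical distributions converge, with a limit $S$ that satisfies $\E S^2\le P$. Fix $\rho$. The point $(\E S^2,\E\psi_m(S,\rho))$ lies in the convex hull of the compact planar set $\{(s^2,\psi_m(s,\rho)):|s|\le A\}$. The highest point of the hull with the same first coordinate is a boundary point, so it is a convex combination of two points of the set. Hence $\mathcal E_m\le\mathcal E_m^*$ for this $S$. If $\mathcal E_m^*(E_0)<\infty$, then $\mathcal E_m$ is finite near $E_0$ and thus continuous there, and the proof of Theorem \ref{thm:main} applies along the subsequence. Finally, under \eqref{eq:T}, the convex function $\mathcal E_m^*$ is finite on $(0,\infty)$ by \eqref{eq:finite}, and so it is continuous.
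\end{proof}

For symmetric noises $\psi_m$ is even in $s$, so the signal may be taken balanced, with the levels $\pm s'$ and $\pm s''$. The derivation of a ternary signal in \cite[Section 3.2]{MM} symmetrizes a distribution with three atoms. That operation can increase the number of atoms, and the next example shows that the conclusion can fail.

\medskip
\noindent\textbf{Example 2.} Let $f(y)=100e^{-200|y|}$. Let $Z=\pm1$ with probability $e^{-100}$ each, and $Z=0$ otherwise. Take $P=1$, $A\ge4/3$ and $E_0=1$. Here $p=m=1$, and for $\phi(y)=wy$,
\[
J=ws-C_Z(w)-C_N(w)-\rho C_N(w/\rho),
\]
where $C_Z(w)=\ln\E e^{wZ}\ge\max\{0,|w|-100\}$, and $C_N(w)=-\ln(1-w^2/200^2)\ge0$ for $|w|<200$ and is infinite otherwise. Therefore $\psi_1(\pm a,\rho)\le100\max\{a,2a-1\}$ for $a\ge0$. A ternary signal equals $\pm a$ during a fraction $\alpha\le\min\{1,a^{-2}\}$ of the time, and is zero otherwise. Since $2a-1\le a^2$, its MD exponent is at most $100$, with any detector of degree $o(n/\ln n)$.

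Now use the amplitudes $2/3$ and $4/3$ during the fractions $7/12$ and $5/12$ of the time. The power is $1$. With $\rho=1$ and the weights $100$ and $199$, the two values of $J$ are at least
\[
\tfrac{200}3-\ln2-2\ln\tfrac43>65\quad\text{and}\quad\tfrac{796}3-\ln(1+e^{99})-2\ln\tfrac{40000}{399}>157.
\]
So a correlator attains an exponent above $(7\cdot65+5\cdot157)/12-1>102$.

\section{Polynomial Detectors of High Degree}\label{sec:high}
We now show that the range of degrees in Theorem \ref{thm:main}(b) cannot in general be extended to a larger order.

\begin{theorem}\label{thm:high}
Let the noises and the signal be as in Theorem \ref{thm:main}(b). If $p\ge1$, assume also that $\E e^{c|N|^p}$ and $\E e^{c|Z|^p}$ are finite for some $c>0$. If $d_n/d_n^*\to\infty$, then for every $E_0>0$,
\[
\lim_{n\to\infty}-\frac1n\ln\PMD^*(n,d_n)=\mathcal E_\infty(E_0),
\]
and no test, polynomial or not, has a larger exponent. Moreover, $\mathcal E_\infty(E_0)>\mathcal E_{\lfloor p\rfloor}(E_0)$ whenever $\mathcal E_\infty(E_0)>0$, unless $\ln(g_S/f)$ coincides almost everywhere with a member of $\Pi_{\lfloor p\rfloor}$ with probability one.
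\end{theorem}

\begin{proof}
The last statement follows from \eqref{eq:strict}, the equality condition in \eqref{eq:holder}, and the fact that $\psi_m$ is attained.

The bound for arbitrary tests is classical, and it also follows from the proof of Theorem \ref{thm:main}. Take $q_0=q_1$ proportional to $f^{\rho/(1+\rho)}g_s^{1/(1+\rho)}$ on $I_M$. Then $D(q_1\|g_s)+\rho D(q_0\|f)$ is the right side of \eqref{eq:holder} with the integral restricted to $I_M$, and Step 1 is unchanged. The ratios $q_0/f$ and $q_1/g_s$ are bounded, so \eqref{eq:change} holds with $u_i=q_i$ and a constant $\delta$. As $Q_0=Q_1$, one of the two decision regions has probability at least $1/2$, and this replaces Lemma \ref{lem:anti} in Step 3.

It remains to construct the detector. Fix $\rho>0$ and $\eps>0$.

\emph{Step 1: a trigonometric statistic.} For a given $s$, clip the function that attains equality in \eqref{eq:holder}. Then approximate it, boundedly and almost everywhere, by continuous functions of compact support. By dominated convergence, one such function has $J>\psi_\infty-\eps/2$. Both sides are continuous in $s$, so by compactness finitely many such functions serve all $|s|\le A$.

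Choose an interval $I$ that contains their supports and has probability close to one under $f$ and all $g_s$. Continue the functions periodically outside $I$, and approximate them uniformly by real trigonometric polynomials. This gives a finite family
\[
\sigma_s(y)=\sum_{|j|\le l}c_j(s)e^{ij\omega y},
\]
bounded by a constant that does not depend on $I$. Among uniformly bounded functions, a change that is uniformly small on $I$ has a small effect on $J$. Hence the choices can be made so that
\begin{equation}\label{eq:trig}
J(\sigma_s\circ\chi;s,\rho)\ge\psi_\infty(s,\rho)-\eps\qquad(|s|\le A)
\end{equation}
for every continuous $\chi:\R\to\R$ that is close enough to the identity on $I$.

For such a $\chi$, put $\mathcal T(\mathbf y)\triangleq\sum_t\sigma_{s_t}(\chi(y_t))$. Define $\Theta=O(n)$ as in \eqref{eq:det}, with $\phi_t=\sigma_{s_t}\circ\chi$ and with $E_0+\eps$ in place of $E_0$. As in \eqref{eq:ch0}--\eqref{eq:ch1},
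\begin{equation}\label{eq:margin}
\begin{aligned}
\Pr\{\mathcal T\ge\Theta-1|\mathcal H_0\}&\le e^{1/\rho-n(E_0+\eps)},\\
\Pr\{\mathcal T\le\Theta+1|\mathcal H_1\}&\le\exp\Big\{1+n\rho(E_0+\eps)+n\eps-\sum_t\psi_\infty(s_t,\rho)\Big\}.
\end{aligned}
\end{equation}

\emph{Step 2: reduction to an approximation problem.} Let $\mathcal G\triangleq\R^n$ if $p<1$, and $\mathcal G\triangleq\{\sum_t|y_t|^p\le Rn\}$ if $p\ge1$. By the Chernoff bound, $R$ can be chosen so that the complement of $\mathcal G$ has probability at most $e^{-n(E_0+\mathcal E_\infty(E_0)+1)}$ under both hypotheses. We will find an admissible $\chi$, a function $H\ge1$ and a polynomial $F$ of degree $O(d_n^*)$ such that, for large $n$,
\begin{equation}\label{eq:approx}
|F-H\cdot(\mathcal T-\Theta)|<1\quad\text{on }\mathcal G.
\end{equation}
On $\mathcal G$, $F\ge0$ then implies $\mathcal T>\Theta-1$, and $F<0$ implies $\mathcal T<\Theta+1$. By \eqref{eq:margin}, $F$ meets the FA constraint for large $n$, and its MD exponent is at least $\E\psi_\infty(S,\rho)-\rho E_0-(1+\rho)\eps$. Since $\rho$ and $\eps$ are arbitrary, this will prove the theorem.

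\emph{Step 3: the case $p>1$.} Take $\chi(y)=y$ and $H=1$, and replace each $\sigma_{s_t}$ by its Taylor polynomial of degree $d=\lceil2el\omega(Rn)^{1/p}\rceil$. For real $x$, the remainder of $e^{ix}$ is at most $(e|x|/(d+1))^{d+1}$. The total error on $\mathcal G$ is therefore $O(n2^{-d})$, which tends to zero.

\emph{Step 4: the cases $p\le1$.} For positive $b_1,\dots,b_k$ with sum $\omega/2$, put
\[
\chi(y)\triangleq\frac2\omega\sum_{\nu=1}^k\arctan(b_\nu y),\qquad h(y)\triangleq\prod_{\nu=1}^k(1+b_\nu^2y^2)^l,\qquad H(\mathbf y)\triangleq\prod_th(y_t).
\]
Then $|\chi(y)-y|\le|y|^3\max_\nu b_\nu^2/3$, so \eqref{eq:trig} holds when $\max_\nu b_\nu$ is small. For $|j|\le l$,
\begin{equation}\label{eq:num}
e^{ij\omega\chi(y)}h(y)=\prod_{\nu=1}^k(1+ib_\nu y)^{l+j}(1-ib_\nu y)^{l-j}.
\end{equation}
Hence $\hat F\triangleq H\cdot(\mathcal T-\Theta)$ is a real polynomial of degree at most $2kln$. For $p<1$, take $k$ to be a large constant, $b_\nu=\omega/(2k)$ and $F=\hat F$.

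For $p=1$, take $k=\lceil\sqrt n\rceil$ and $b_\nu=\lambda/\nu$. The prescribed sum forces $\lambda\le\omega/\ln n$. Let $\mathbf y\in\mathcal G$, and let $\zeta$ be complex with $|\zeta|=2$. The product formula for $\sinh$ gives
\[
|h(\zeta y_t)|\le\prod_{\nu\ge1}\big(1+4\lambda^2y_t^2/\nu^2\big)^l\le e^{2\pi l\lambda|y_t|}.
\]
At $\zeta y_t$, the polynomial \eqref{eq:num} has modulus at most $(1+2\lambda Rn)^{2kl}=e^{O(\sqrt n\ln n)}$. Now $\hat F$ is the sum of $-\Theta H$ and $O(n)$ terms. Each of these terms is a bounded coefficient times one factor \eqref{eq:num} times the factors $h$ of the other samples. Therefore, for a constant $C$,
\[
|\hat F(\zeta\mathbf y)|\le\exp\{2\pi l\lambda Rn+O(\sqrt n\ln n)\}\le e^{Cn/\ln n}.
\]
By Cauchy's estimate in $\zeta$, the homogeneous part of $\hat F$ of degree $j$ has modulus at most $2^{-j}e^{Cn/\ln n}$ on $\mathcal G$. Let $F$ be the sum of the parts of degree at most $d=\lceil2Cn/\ln n\rceil$. Then $|F-\hat F|\le2^{-d}e^{Cn/\ln n}<1$ on $\mathcal G$, which is \eqref{eq:approx}.
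\end{proof}

\noindent\textbf{Example 3.} Let $N$ be Gaussian, and let $Z$ be bounded and non-constant, as in Example 1. Then $V$ is not Gaussian, as one sees by dividing characteristic functions, so $\ln(g_s/f)$ is not quadratic for any $s$. Suppose that $\mathcal E_\infty(E_0)>0$. The optimal MD exponent equals $\mathcal E_2(E_0)$ for all degrees $2\le d_n=o(\sqrt n)$, and it equals the strictly larger $\mathcal E_\infty(E_0)$ as soon as $d_n/\sqrt n\to\infty$.

\section{Conclusion and Future Aspects}\label{sec:conc}
Under (A1) and (A2), products of distinct samples do not improve the exponents of a polynomial detector of fixed degree, apart from at most one value of $E_0$. Under \eqref{eq:T}, powers above $\lfloor p\rfloor$ do not improve them either, as long as the degree is $o(d_n^*)$. With the upper tail bounds of Theorem \ref{thm:high}, any degree of larger order recovers the exponents of the LRT.

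Three questions are left open. We have not determined the exponent when $d_n$ is a constant multiple of $d_n^*$. When $p<1$ and the degree is $o(n)$, the two errors cannot both decay exponentially, and the best sub-exponential rates are not found here. Finally, the converse uses the independence of the samples, and colored noise would require a different argument.

\appendix
\numberwithin{equation}{section}
\section{Appendix}
Let $J_M$ be defined as $J$, with the integrals $\int g_se^{-\phi}$ and $\int fe^{\phi/\rho}$ restricted to $I_M$. Let $\psi_m^M$ be its supremum over $\Pi_m$. Adding a constant to $\phi$ changes neither $J$ nor $J_M$, so in the first lemma we normalize $\phi(0)=0$.

\begin{lemma}\label{lem:dual}
Assume {\rm (A1)} and {\rm (A2)}. For all large $M$, the following hold for $|s|\le A$ and $\rho>0$.
\begin{itemize}
\item[(i)] $J_M(\cdot\,;s,\rho)$ has a unique maximizer $\phi$ in $\Pi_m$. The PDFs $q_0\propto fe^{\phi/\rho}$ and $q_1\propto g_se^{-\phi}$ on $I_M$ have equal moments up to order $m$, and
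\[
\psi_m^M(s,\rho)=D(q_1\|g_s)+\rho D(q_0\|f).
\]
\item[(ii)] $\psi_m^M$ and $D(q_0\|f)$ are continuous in $(s,\rho)$. The ratios $q_0/f$ and $q_1/g_s$ are uniformly bounded for $(s,\rho)$ in a compact set.
\item[(iii)] $\psi_m^M\downarrow\psi_m$ as $M\to\infty$. The supremum defining $\psi_m$ is attained, and $\psi_m$ is continuous in $s$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\nu$ be the measure with density $\min\{f,g_s\}$ on $I_M$. Its total mass is continuous in $s$ and increases with $M$ to a positive limit. By compactness, it is positive for all $|s|\le A$ once $M$ is large. A non-constant polynomial $\phi$ is not $\nu$-almost everywhere constant. So there are $a<b$ with $\nu\{\phi\le a\}>0$ and $\nu\{\phi\ge b\}>0$, and
\[
J_M(\lambda\phi;s,\rho)\le-\lambda(b-a)+O(1)\qquad(\lambda\to\infty).
\]
Thus the smooth, strictly concave function $J_M$ tends to $-\infty$ along every ray. It has compact superlevel sets and a unique maximizer. The derivative with respect to the coefficient of $y^j$ is $\int y^j(q_1-q_0)$, so the moments agree. In $D(q_1\|g_s)+\rho D(q_0\|f)$, the terms $\int\phi q_0$ and $-\int\phi q_1$ then cancel, and $J_M$ remains.

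(ii) $J_M$ is jointly continuous. On a small sphere around the maximizer, $J_M$ is strictly smaller than at the center, and this persists for nearby $(s,\rho)$. By concavity, the new maximizer lies inside the sphere. So the maximizer is continuous in $(s,\rho)$, which gives all the claims.

(iii) We have $J_M\downarrow J$ pointwise. The sets $\{\phi:J_M\ge\lim_{M'}\psi_m^{M'}\}$ are non-empty, compact and nested. A common point satisfies $J\ge\lim_{M'}\psi_m^{M'}\ge\psi_m$. This proves convergence and attainment, and shows that $\psi_m$ is upper semicontinuous.

For lower semicontinuity, let $\phi$ attain $\psi_m(s,\rho)$ and let $0<\lambda<1$. By concavity, $J(\lambda\phi;s,\rho)\ge\lambda\psi_m(s,\rho)$. Taking a difference lowers the degree, so there is a $C$ with
\[
|\phi(s'+v)-\phi(s+v)|\le(1-\lambda)|\phi(s+v)|+C\qquad(|s'-s|\le1,\ v\in\R).
\]
It follows that $e^{-\lambda\phi(s'+V)}\le e^C(1+e^{-\phi(s+V)})$, which has a finite mean. By dominated convergence, $J(\lambda\phi;s',\rho)\to J(\lambda\phi;s,\rho)$ as $s'\to s$. Now let $\lambda\to1$.
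\end{proof}

For $B\ge1$, call a PDF $u$ of bounded support \emph{$B$-regular} if
\[
\|\phi\|_4\le B^k\|\phi\|_2\qquad\text{for all $k\ge1$ and $\phi\in\Pi_k$},
\]
where the norms are taken with respect to $u$. Rescaling the variable preserves this property.

\begin{lemma}\label{lem:anti}
Let $Q$ be a product of $n$ $B$-regular PDFs, and let $F$ have total degree at most $d$. Then each of the events $\{F\ge\E_QF\}$ and $\{F\le\E_QF\}$ has probability at least $\frac14(3B)^{-4d}$.
\end{lemma}

\begin{proof}
For one factor, let $h_0=1,h_1,\dots$ be the orthonormal polynomials, and let the operator $\mathsf T$ multiply $h_k$ by $(3B)^{-k}$. For $\phi=\sum_ka_kh_k$, write $\mathsf T\phi=a_0+X$. Then $\E X=0$, and
\[
\|X\|_4^2\le\Big(\sum_{k\ge1}3^{-k}|a_k|\Big)^2\le\frac18\sum_{k\ge1}a_k^2.
\]
Using $4|a_0X^3|\le2a_0^2X^2+2X^4$, we obtain
\[
\|\mathsf T\phi\|_4^4\le a_0^4+8a_0^2\|X\|_4^2+3\|X\|_4^4\le(a_0^2+4\|X\|_4^2)^2\le\|\phi\|_2^4.
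\]
This passes to products by induction and Minkowski's inequality:
\[
\E_x\E_y(\mathsf T_x\mathsf T_yG)^4\le\E_x\big(\E_y(\mathsf T_xG)^2\big)^2\le\Big(\E_y\big(\E_x(\mathsf T_xG)^4\big)^{1/2}\Big)^2\le(\E G^2)^2.
\]
Let $G\triangleq F-\E_QF$, which we may assume is not zero. It is a combination of the orthonormal products $\prod_th_{k_t}(y_t)$ with $\sum_tk_t\le d$. So $\|G\|_4\le\|\mathsf T^{-1}G\|_2\le(3B)^d\|G\|_2$. Together with $\|G\|_2^3\le\|G\|_1\|G\|_4^2$, this gives
\[
(3B)^{-2d}\|G\|_2\le\|G\|_1=2\E\max\{G,0\}\le2\|G\|_2\,Q\{G>0\}^{1/2}.
\]
The same argument applies to $-G$.
\end{proof}

For an integer $d\ge1$, let $\Lambda(d)$ be $d^{p-1}$, $\ln(ed)$ or $1$, according as $p>1$, $p=1$ or $p<1$. Put
\begin{equation}
U_d(y)\triangleq|y|^{1/2}+\frac{|y|^p}{\Lambda(d)},
\end{equation}
and let $r_d$ be the PDF proportional to $e^{-U_d}$ on $I_{d+1}$. Its normalizing constant lies between $2e^{-2}$ and $4$.

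\begin{lemma}\label{lem:reg}
\begin{itemize}
\item[(i)] A PDF on $I_M$ that is bounded by $K$ is $B$-regular, with $B$ depending only on $M$ and $K$.
\item[(ii)] A PDF $u$ with $c_1r_d\le u\le c_2r_d$ is $B$-regular, with $B$ depending only on $c_1$, $c_2$ and $p$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the Remez inequality \cite[Section 5.1]{BE}: if $\phi\in\Pi_k$ and $\mathcal S$ is a subset of positive Lebesgue measure of an interval $I$, then $\sup_I|\phi|\le(4|I|/|\mathcal S|)^k\sup_{\mathcal S}|\phi|$. Normalize $\|\phi\|_2=1$.

(i) The set $\{y\in I_M:|\phi(y)|\le2\}$ has probability at least $3/4$, and hence measure at least $3/(4K)$. So $|\phi|\le2(32MK/3)^k$ on $I_M$.

(ii) Let $a$ be the largest number in $[1,d+1]$ with $U_d(a)\le2k$. Then $\int_0^a\phi^2\le4e^{2k}/c_1$. So $|\phi|\le(8/c_1)^{1/2}e^k$ on a subset of $[0,a]$ of measure at least $a/2$, and the Remez inequality gives
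\[
|\phi(y)|\le(8/c_1)^{1/2}(16e)^k\max\{1,|y|/a\}^k\qquad(y\in\R).
\]
If $a=d+1$, this finishes the proof. Otherwise $U_d(a)=2k$. With $\beta=\min\{1/2,p\}$, we then have $U_d(y)\ge k(|y|/a)^\beta+|y|^{1/2}/2$ for $|y|\ge a$. Therefore
\[
\int_{|y|\ge a}(|y|/a)^{4k}e^{-U_d(y)}\,dy\le\Big(\sup_{x\ge1}x^4e^{-x^\beta}\Big)^k\int e^{-|y|^{1/2}/2}\,dy,
\]
and $\|\phi\|_4\le B^k$ follows.
\end{proof}

\begin{lemma}\label{lem:weight}
There is a constant $C_p$ such that $|\phi(z)|\le C_p\int|\phi|r_d$ for all $d\ge1$, all $\phi\in\Pi_d$ and all complex $z$ with $|z|\le1$.
\end{lemma}

\begin{proof}
Let $\phi\ne0$ and $x=\operatorname{Re}z$. Form $\phi^*$ by replacing each root $a+ib$ of $\phi$ by $a-i|b|$. Then $|\phi^*|=|\phi|$ on $\R$, and comparing the factors one by one gives $|\phi(z)|\le|\phi^*(x+i)|$.

The function $G(\zeta)\triangleq\zeta^d\phi^*\big(x+\frac d2(\zeta+\zeta^{-1})\big)$ is a polynomial. So, inside the unit disc, $\ln|G|$ is at most the Poisson integral of its boundary values. Let $\lambda\triangleq\sqrt{1+d^{-2}}-d^{-1}$. At $\zeta=-i\lambda$ the argument of $\phi^*$ is $x+i$, and $\lambda^{-d}\le e$. At $\zeta=e^{i\vartheta}$ the argument is $x+d\cos\vartheta$. The substitution $y=d\cos\vartheta$ turns the Poisson kernel $(1-\lambda^2)/[2\pi(1+\lambda^2+2\lambda\sin\vartheta)]$ into the PDF
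\[
\mu(y)=\frac{\sqrt{d^2+1}}{\pi(1+y^2)\sqrt{d^2-y^2}},\qquad|y|<d.
\]
Using Jensen's inequality in the second step,
\begin{align}
\ln|\phi(z)|&\le1+\int\mu(y)\ln|\phi(x+y)|\,dy\nonumber\\
&\le1+\ln\int|\phi|r_d+\int\mu\ln\mu-\int\mu(y)\ln r_d(x+y)\,dy.\label{eq:jensen}
\end{align}
Below, $C$ denotes constants that depend only on $p$. We have $\mu(y)\le C/(1+y^2)$ for $|y|\le d/2$, and $\mu(y)\le Cd^{-2}(1-y^2/d^2)^{-1/2}$ for $d/2<|y|<d$. Consequently,
\[
\int\mu\ln\mu\le2\int\mu^{3/2}\le C,\qquad\int|y|^{1/2}\mu\le C,\qquad\int|y|^p\mu\le C\Lambda(d).
\]
Since $-\ln r_d(x+y)\le C(1+U_d(y))$ for $|y|<d$, the last two terms of \eqref{eq:jensen} are bounded above by a constant.
\end{proof}

\begin{lemma}\label{lem:ext}
Fix $\eps>0$, an $M$ as in Lemma \ref{lem:dual}, and a compact set of pairs $(s,\rho)$. There are constants $B\ge1$ and $\kappa>0$ with the following property. Suppose that either
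\begin{itemize}
\item[(a)] $d=m$ and $\delta=\kappa$, or
\item[(b)] \eqref{eq:T} holds, $m=\lfloor p\rfloor$, $d\ge1$ is arbitrary, and $\delta=\kappa/\Lambda(d)$.
\end{itemize}
Then, for each pair $(q_0,q_1)$ of Lemma \ref{lem:dual} with $(s,\rho)$ in this set, there are $B$-regular PDFs $u_0,u_1$ with equal moments up to order $d$, such that
\begin{equation}\label{eq:renyi}
\ln\int u_0\Big(\frac{u_0}f\Big)^\delta\le\delta[D(q_0\|f)+\eps],\qquad
\ln\int u_1\Big(\frac{u_1}{g_s}\Big)^\delta\le\delta[D(q_1\|g_s)+\eps].
\end{equation}
\end{lemma}

\begin{proof}
All constants below are independent of $d$ and $(s,\rho)$. By (A1) and Lemma \ref{lem:dual}(ii), $q_0$ and $q_1$ are uniformly bounded. We prove the first inequality in \eqref{eq:renyi}; the second is proved in the same way, with $g_s$ in place of $f$. Put $\ell\triangleq\ln(u_0/f)$ and $\ell^+\triangleq\max\{\ell,0\}$. From $e^x\le1+x+x^2e^{\max\{x,0\}}$ we get
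\begin{equation}\label{eq:taylor}
\ln\int u_0e^{\delta\ell}\le\delta D(u_0\|f)+\delta^2\int u_0\ell^2e^{\delta\ell^+}.
\end{equation}
On $\{\ell<0\}$ we have $u_0\ell^2=fe^\ell\ell^2\le f$, so this set contributes at most $1$ to the last integral.

In case (a), take $u_i=q_i$. Regularity follows from Lemma \ref{lem:reg}(i). Since $\ell^+$ is bounded, \eqref{eq:taylor} gives \eqref{eq:renyi} for small $\kappa$.

In case (b), let $\tau\ge\max\{1,2M\}$ be chosen later, and put $r(y)\triangleq r_d(y/\tau)/\tau$. For $\phi\in\Pi_d$, write $\|\phi\|\triangleq\int|\phi|r$. By Lemma \ref{lem:weight} and Cauchy's estimate, the coefficient of $y^j$ in $\phi$ has modulus at most $C_p\tau^{-j}\|\phi\|$. So the terms of degree above $m$ add up to at most $2C_p(M/\tau)^{m+1}\|\phi\|$ on $I_M$. The other terms have equal integrals under $q_0$ and $q_1$. Hence
\[
\Big|\int\phi\,(q_1-q_0)\Big|\le\frac\eta2\|\phi\|\quad(\phi\in\Pi_d),\qquad\eta\triangleq8C_p(M/\tau)^{m+1}.
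\]
By the Hahn--Banach theorem in $L^1(r)$, there is a function $h$ with $|h|\le1/2$ such that $\int\phi(q_1-q_0)=\eta\int\phi hr$ for all $\phi\in\Pi_d$. Taking $\phi=1$ shows that $\int hr=0$. Therefore
\begin{equation}
u_0\triangleq\frac{q_0+\eta(1+h)r}{1+\eta},\qquad u_1\triangleq\frac{q_1+\eta r}{1+\eta}
\end{equation}
are PDFs, and their moments agree up to order $d$.

The PDF $(1+h)r$ is bounded by an absolute constant, and its absolute moment of order $p$ is at most $C\tau^p$. By \eqref{eq:T}, its divergence from $f$ is at most $C'\tau^p$, where $C$ and $C'$ do not depend on $\tau$. Convexity of the divergence gives
\[
D(u_0\|f)\le D(q_0\|f)+C'\eta\tau^p.
\]
Since $m+1>p$, we have $\eta\tau^p\to0$ as $\tau\to\infty$. Fix $\tau$ so that the last term, and its counterpart for $u_1$, are at most $\eps/2$.

From now on, constants may depend on $\tau$. On $I_M$, the PDF $r$ is bounded below and the $q_i$ are bounded above. So $c_1r\le u_i\le c_2r$ for positive constants $c_1,c_2$, and Lemma \ref{lem:reg}(ii), after rescaling, gives regularity. By \eqref{eq:T}, $\ell^+\le C_1(1+|y|^p)$. If $\kappa C_1\tau^p\le1$, then $\delta\ell^+\le1+|y/\tau|^p/\Lambda(d)$, and the second term is cancelled by the corresponding term of $U_d(y/\tau)$. Thus
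\[
\int u_0\ell^2e^{\delta\ell^+}\le1+C_2\int(1+|y|^p)^2e^{-|y/\tau|^{1/2}}\,dy\triangleq C_3<\infty.
\]
Decrease $\kappa$ so that $\kappa C_3\le\eps/2$. As $\delta\le\kappa$, \eqref{eq:taylor} now gives \eqref{eq:renyi}.
\end{proof}

\end{document}
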